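# Tight Bounds on Chvátal-Gomory Rounding for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the rate at which Chvátal-Gomory rounding reduces the integrality gap of unweighted matching in $k$-uniform hypergraphs. For every fixed $r\ge1$ and all sufficiently large $k$, the gap after $r$ rounds is $(\frac14+\Theta(\frac1r))k$, where the implied constants are absolute. As a consequence, a (very large) constant number of rounds brings the gap down to $\frac{k+1}{2}$ for every $k$. Singh and Talwar obtained this gap with $O(k^2)$ rounds, and the best previous bound was $O(\log k)$.

## 1 Introduction

A cut generating procedure turns a linear relaxation of an integer program into a sequence of tighter relaxations. Two questions about such a procedure matter for approximation: how small it makes the integrality gap, and how many rounds it takes to do so.

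Matching in $k$-uniform hypergraphs is a good test case, because different procedures behave very differently on it. The natural linear program has gap at most $k-1+\frac1k$ [8]. Chan and Lau [2] showed that a linear number of Sherali-Adams rounds leaves a gap of at least $k-2$, while the constraints for intersecting families reduce it to $\frac{k+1}2$. Singh and Talwar [16] proved that $O(k^2)$ rounds of Chvátal-Gomory (CG) rounding also reach $\frac{k+1}{2}$. Eisenbrand, Fiorini, Rohwedder and Wei [5] recently improved this to $O(\log k)$ rounds. Both proofs derive every intersecting family constraint, and so both need a number of rounds that grows with $k$. We show that this growth is unnecessary, and we find the order of the trade-off between rounds and gap.

The CG closure [3] of a nonempty rational polytope $Q\subseteq\mathbb R^n$ is
$$Q'=\{x:\ a^Tx\le\lfloor\max_{y\in Q}a^Ty\rfloor\ \text{ for all } a\in\mathbb Z^n\},$$
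and $\emptyset'=\emptyset$. Put $Q^{(0)}=Q$ and $Q^{(j)}=(Q^{(j-1)})'$. For a hypergraph, let $P$ be the fractional matching polytope (Figure 1) and $P_I$ its integer hull. We write $\mathrm{gap}_r(k)$ for the supremum, over $k$-uniform hypergraphs, of the ratio between $\max\{\sum_ex_e:x\in P^{(r)}\}$ and the size of a maximum matching. As in [2, 5, 16], the objective is unweighted.

### 1.1 Our Contributions and Results

Our first result bounds the gap after any number of rounds.

**Theorem 1.1** *There is an absolute constant $C$ such that for all $k\ge2$ and $r\ge1$,*
$$\mathrm{gap}_r(k)\le\Big(1+\frac Cr+\frac C{k^{1/12}}\Big)\frac k4 .$$

Our second result shows that the dependence on $r$ is optimal up to the value of $C$.

**Theorem 1.2** *For every fixed $r\ge1$,*
$$\liminf_{k\to\infty}\frac{\mathrm{gap}_r(k)}{k}\ \ge\ \Big(1+\frac1{2r+5}\Big)\frac14 .$$

Thus, for small $\epsilon>0$, it takes $\Theta(1/\epsilon)$ rounds to reach a gap of $(\frac14+\epsilon)k$ for all large $k$. No fixed number of rounds reaches $(\frac14+o(1))k$. For the target considered in [5, 16], we obtain the following.

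**Corollary 1.3** *There is an absolute constant $r_0$ such that $\mathrm{gap}_{r_0}(k)\le\frac{k+1}2$ for every $k\ge2$.*

The constants $C$ and $r_0$ given by our proof are enormous, so the improvement over [5] is asymptotic.

Theorem 1.1 relies on a bound on the CG rank of valid inequalities that is linear in the right-hand side.

**Theorem 1.4** *Let $a$ be a nonnegative integer vector, and let $b\ge1$ and $j\ge0$ be integers. Suppose that $a^Tx\le b$ is valid for $P_I$, and that some set of at most $2^jb$ vertices meets every edge in the support of $a$. Then $a^Tx\le b$ is valid for $P^{(2b(j+5))}$.*

In a $k$-uniform hypergraph one can always take $j=\lceil\log k\rceil$, by using the vertices of a maximal matching in the support of $a$. (Logarithms are to base 2, except for $\ln$.) So every such inequality has rank $O(b\log k)$. The case $b=1$ is the bound of [5].

### 1.2 Related Work

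The constant $\frac14$ comes from two recent papers on approximation algorithms. Hajiaghayi and Mittal [9] give a relaxation with gap $\frac k4+O(\sqrt k)$ for unit weights, which constrains the neighborhoods of matchings of size $k^{O(\sqrt k)}$. Hu, Ma, Wu, Zhang and Chen [10] obtain the ratio $(\frac14+\epsilon)k+O_\epsilon(1)$, even with weights, from matchings of bounded size inside single neighborhoods. Both papers also prove that $\frac14$ is optimal under standard complexity assumptions.

Our rounding follows the scheme of [9]: keep a quadratic potential of Motzkin-Straus type [13], and repeatedly commit to a matching whose neighborhood is cheap to delete. As in [10], we draw matchings from single neighborhoods and adjust a scale parameter along the way. The new point is Lemma 3.1, in which local matchings of size $t$ give an error of only $O(1/t)$.

Eisenbrand et al. [5] relate CG closures of packing polytopes to locally exact relaxations. Their Lemma 9 bounds the rank of a valid inequality supported on the edges through $m$ vertices by $O(m^2+m\log\|a\|_\infty)$. Combining their work with [9] or [10] is a natural route to the constant $\frac14$, but the bounds stated there do not give the rate $1/r$. Our proof of Theorem 1.4 uses their two-round step on a face and their halving of coefficients, which build on Eisenbrand and Schulz [6]. We save rounds by improving an inequality and all its restrictions simultaneously.

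The instance for Theorem 1.2 uses the line gadget of Lee, Svensson and Thiery [11], with two gadgets per hyperedge as in the hardness proof of [9]. Lemma 4.1 adapts the sampling argument of [5] and the scaling arguments of [12, 16]. Lemma 4.2 is a protection argument in the tradition of [1, 4], with a pruning step like the one used in lifting theorems [14].

## 2 Maximum matching in $k$-uniform hypergraphs

Let $(V,E)$ be a hypergraph. Figure 1 shows the linear program, and $P$ is its feasible region.

$$\max\ \sum_{e\in E}x_e\qquad\text{s.t.}\qquad \sum_{e\ni v}x_e\le1\quad\forall v\in V,\qquad x_e\ge0\quad\forall e\in E$$

*Figure 1: The natural relaxation of hypergraph matching*

We write $e\sim f$ if $e\cap f\neq\emptyset$, so that $e\sim e$. Let $N(e)=\{f:f\sim e\}$ and $N(I)=\bigcup_{e\in I}N(e)$. For a vector $x$ and $S\subseteq E$, let $x(S)=\sum_{e\in S}x_e$, and let $x|_S$ be $x$ with the coordinates outside $S$ set to zero. For $a\ge0$, let $\nu(a)$ be the maximum $a$-weight of a matching.

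We use the following standard facts.

- The closure of a rational polytope $Q$ is a rational polytope contained in $Q$. If $F$ is a face of $Q$, then $F'=Q'\cap F$ [15, Section 23.1].
- The closure preserves inclusions. It commutes with integer translations and with appending zero coordinates.
- The polytopes $P^{(j)}$ and $P_I$ are down-closed in the nonnegative orthant. So apart from $x\ge0$, only inequalities and cuts with $a\ge0$ are needed to describe them.
- $P\subseteq2^jP^{(j)}$ [5, Lemma 7].

The next lemma removes a factor of two from a whole family of inequalities at once.

**Lemma 2.1** *Let $\mathcal A$ be a family of nonnegative integer vectors that is closed under setting coordinates to zero, and suppose $\nu(a)\le b$ for all $a\in\mathcal A$. If $a^Tx\le2\nu(a)$ is valid for $P^{(i)}$ for all $a\in\mathcal A$, then $a^Tx\le\nu(a)$ is valid for $P^{(i+2b)}$ for all $a\in\mathcal A$.*

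**Proof:** We show by induction on $j$ that for every $a\in\mathcal A$, the polytope $Q=P^{(i+2j)}$ satisfies
$$a^Tx\le\max\{\nu(a),\,2\nu(a)-j\}.$$
The case $j=0$ is the hypothesis, and the case $j=b$ is the conclusion.

Assume the claim for $j$, fix $a\in\mathcal A$, and let $\beta=2\nu(a)-j$. If $\beta\le\nu(a)$ there is nothing to prove, so let $\beta>\nu(a)$. Suppose $x\in Q$ has $x_e=1$ for some $e$ with $a_e\ge1$. Then $x$ vanishes on $N(e)\setminus\{e\}$. The vector $\bar a=a|_{E\setminus N(e)}$ lies in $\mathcal A$ and has $\nu(\bar a)\le\nu(a)-a_e$. By induction,
$$a^Tx=a_e+\bar a^Tx\le\max\{\nu(a),\,\beta-a_e\}<\beta .$$
So on the face $F=\{x\in Q:a^Tx=\beta\}$ we have $x_e<1$ for every $e$ in the support of $a$. These coordinates all vanish on $F'$. Since $\beta>0$, we get $Q'\cap F=F'=\emptyset$. Hence $\max_{x\in Q'}a^Tx<\beta$, and $Q''$ satisfies $a^Tx\le\beta-1$. □

**Proof of Theorem 1.4:** Call a vector $a$ *exact* once $a^Tx\le\nu(a)$ has become valid.

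We begin with 0/1 vectors. Let $\mathcal A_i$ consist of the 0/1 vectors $a$ with $\nu(a)\le b$ whose support can be covered by at most $2^i$ vertices. The vectors of $\mathcal A_0$ are exact for $P$. Each $a\in\mathcal A_i$ has $\nu(a)\le\min\{b,2^i\}$ and is the sum of two restrictions of itself that lie in $\mathcal A_{i-1}$. So once $\mathcal A_{i-1}$ is exact, $a^Tx\le2\nu(a)$ holds, and Lemma 2.1 makes $\mathcal A_i$ exact in $2\min\{b,2^i\}$ further rounds. For $h=j+\lceil\log b\rceil$, the family $\mathcal A_h$ is therefore exact after at most $4b+2b(j+1)$ rounds.

Next let $\mathcal B_i$ consist of the nonnegative integer vectors $a$ with $\nu(a)\le\lfloor b/2^i\rfloor$ whose support can be covered by at most $2^h$ vertices. For large $i$ this family is $\{0\}$. Write $a\in\mathcal B_i$ as $2\lfloor a/2\rfloor+\bar a$. Then $\lfloor a/2\rfloor\in\mathcal B_{i+1}$ and $\bar a\in\mathcal A_h$. Once these two families are exact,
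$$a^Tx\le2\nu(\lfloor a/2\rfloor)+\nu(\bar a)\le2\nu(a).$$
By Lemma 2.1, $\mathcal B_0$ is exact after $\sum_{i\ge0}2\lfloor b/2^i\rfloor\le4b$ further rounds. The total is at most $2b(j+5)$. □

When $r$ is constant, this theorem handles only a small part of a neighborhood. That is enough if we scale the fractional solution down.

**Lemma 2.2** *Let the hypergraph be $k$-uniform, let $x\in P^{(r)}$ and $o\in E$, and let $\tau\ge1$ and $j\ge0$ be integers with $r\ge4\tau(j+5)$. If $y\ge0$ is supported on $N(o)$ and*
$$y(E)\le\tau,\qquad y\le\tfrac14\min\{1,\,2^{j+1}\tau/k\}\,x,$$
*then $y\in P_I$.*

**Proof:** Otherwise some $w\ge0$ supported on $N(o)$ has $w^Ty>\nu(w)$. Scale $w$ so that $\nu(w)=2\tau$, and put $a=\lfloor w\rfloor$ and $m=2^{j+1}\tau$.

Split the vertices of $o$ into $\lceil k/m\rceil$ groups of size at most $m$, and assign each edge of $N(o)$ to one group that it meets. Applying Theorem 1.4 with $b=2\tau$ to each group gives $a^Tx\le2\tau\lceil k/m\rceil$. Since $\lceil k/m\rceil\le2\max\{1,k/m\}$, we get $a^Ty\le\tau$. Thus $w^Ty\le a^Ty+y(E)\le2\tau$, a contradiction. □

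## 3 Reducing the Integrality Gap

We now prove Theorem 1.1. Sums over $e\sim f$ range over ordered pairs and include $e=f$. For a vector $z\ge0$, define
$$d_e=z(N(e)),\qquad Z=z(E),\qquad Q=\sum_{e\sim f}z_ez_f,\qquad \Phi(z)=2Z-Q .$$
Setting the coordinates in $R\subseteq E$ to zero decreases $\Phi$ by exactly
$$D(R)=\sum_{\substack{e,f\in R\\ e\sim f}}z_ez_f+2\sum_{f\in R}z_f(1-d_f).$$
For $z\neq0$, define $\pi$ by $Z=(1+\pi)Q$, or equivalently by $\sum_fz_f(1-d_f)=\pi Q$. If $d_e\le1$ on the support of $z$, then $\pi\ge0$, the function $D$ is monotone, and
$$D(R\cup X)\le D(R)+2z(X)\qquad\text{for all }R,X\subseteq E. \tag{1}$$
In particular, $D(N(e))\le2$ for every $e$ in the support.

The following lemma is the main step.

**Lemma 3.1** *There are absolute positive integer constants $b$ and $K$ with the following property. Let $t\ge1$ be an integer, and let $z\ge0$ be a nonzero vector with support $S$. Suppose that for every $o\in S$ we have $d_o\le1$, and*

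*(i) $t\,z|_{N(o)}\in P_I$;*

*(ii) every $T\subseteq N(o)\cap S$ with $z(T)>t^{-2}$ contains a matching of size $b$.*

*Then some nonempty matching $I\subseteq S$ has $D(N(I))\le(\frac14+3\pi+\frac Kt)|I|$.*

We first deduce the theorem and its corollary, and then return to the lemma.

**Proof of Theorem 1.1:** Fix $x\in P^{(r)}$ and a sufficiently large absolute constant $C\ge7$. Let
$$\epsilon_0=C\big(r^{-1}+k^{-1/12}\big),\qquad \epsilon(s)=\epsilon_0(ks)^{1/12},$$
and for $A\subseteq E$ define
$$\Psi(A)=\max\Big\{\frac{\Phi(z)}{1+\epsilon(s)}\ :\ \tfrac1k\le s\le1,\ \ 0\le z\le s\,x|_A\Big\}.$$
We claim that every $A$ contains a matching of size at least $4\Psi(A)$. This suffices: since $x(N(e))\le k$ for all $e$, we have $\Phi(x/k)\ge x(E)/k$, and so $\Psi(E)\ge x(E)/((1+\epsilon_0)k)$.

We prove the claim by induction on $|A|$, and may assume $\Psi(A)>0$. Let $(z,s)$ attain the maximum, and write $\epsilon=\epsilon(s)$. Lowering a positive coordinate of $z$ cannot increase $\Phi$, so $d_e\le1$ on the support of $z$. It is enough to find a nonempty matching $I$ in this support with
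$$D(N(I))\le\frac{1+\epsilon}4\,|I|. \tag{2}$$
Indeed, then $\Psi(A\setminus N(I))\ge\Psi(A)-|I|/4$, and we add $I$ to the matching that the induction provides in $A\setminus N(I)$.

If $\epsilon\ge7$, any single edge of the support satisfies (2). So assume $\epsilon<7$. Then $s<1$, because $\epsilon(1)\ge C$. Hence $(\lambda z,\lambda s)$ is feasible for $\lambda$ slightly above 1, and the derivative of the objective at $\lambda=1$ is at most zero. This says that
$$(2Z-2Q)(1+\epsilon)\le(2Z-Q)\,\epsilon/12 .$$
Equivalently, $2\pi(1+\epsilon)\le(1+2\pi)\epsilon/12$, which gives $\pi\le\epsilon/24$. Take $t=\lceil8K/\epsilon\rceil\le16K/\epsilon$. Then $3\pi+K/t\le\epsilon/4$, so Lemma 3.1 yields (2) once its hypotheses are checked.

Put $\sigma=ks\ge1$. We have $\epsilon\ge C\sigma^{1/12}/r$ and $\epsilon\ge Cs^{1/12}$. The function $(9+\log\sigma)\sigma^{-1/12}$ is bounded on $[1,\infty)$. So if $C$ is large enough in terms of $b$ and $K$, then
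$$4bt(9+\log\sigma)\le r\qquad\text{and}\qquad 4bt^2s\le1. \tag{3}$$

For (i), apply Lemma 2.2 to $y=t\,z|_{N(o)}\le ts\,x$, with $\tau=t$ and $j=\lceil\log(2\sigma)\rceil$. Here $j+5\le7+\log\sigma$.

For (ii), apply it to $y=b\,z|_T/z(T)\le bt^2s\,x$, with $\tau=b$ and $j=\lceil\log(2t^2\sigma)\rceil$. Here $j+5\le t(9+\log\sigma)$.

In both cases, (3) and the choice of $j$ give the hypotheses of Lemma 2.2. In the second case $y\in P_I$ and $y(T)=b$, so $T$ contains a matching of size $b$. □

**Proof of Corollary 1.3:** If $r\ge2C$ and $k\ge(2C)^{12}$, Theorem 1.1 gives a gap of at most $k/2$. For smaller $k$, Theorem 1.4 with $b=1$ derives the constraint $x(T)\le1$ for every intersecting family $T$ within $2(\lceil12\log(2C)\rceil+5)$ rounds. Chan and Lau [2] proved that the linear program with all these constraints has gap at most $\frac{k+1}2$. □

**Proof of Lemma 3.1:** The plan is to pick a center $o$, pay once for deleting $N(o)$, and take a matching inside $N(o)$. On average, each chosen edge then costs $c(1-c)\le\frac14$, where $c$ is the overlap of two neighborhoods. The difficulty is the cost of intersections between edges deleted by *different* chosen edges. When one of the overlaps involved is well below $\frac12$, the slack in $c(1-c)\le\frac14$ pays for this cost after random thinning. When all the overlaps are large, we show that the cost is negligible.

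Discard the edges outside $S$, and set
$$\eta=\tfrac1{16},\qquad b=2^{266},\qquad L=18/\eta^2,\qquad K=204\,b^22^L+3,\qquad \theta=\tfrac14+3\pi+\tfrac Kt .$$
Suppose for contradiction that $D(N(I))\ge\theta|I|$ for every matching $I$. Taking a single edge shows $\theta\le2$. Hence $\pi\le1$ and $Z\le2Q$.

*Step 1: Thinning.* Let $J$ be a matching, let $X\subseteq S$, and put $R_e=N(e)\setminus X$. Form $I$ by keeping each edge of $J$ independently with probability $\rho$. Let $\kappa_\rho(f,h)$ be the probability that $I$ contains distinct edges $e,e'$ with $f\in R_e$ and $h\in R_{e'}$.

By (1), $D(N(I))\le2z(X)+D(\bigcup_{e\in I}R_e)$. Two edges of this union either lie in a common $R_e$, or lie in $R_e$ and $R_{e'}$ for distinct $e,e'\in I$. Taking expectations and dividing by $\rho$, we obtain
$$\theta|J|\le\frac{2z(X)}\rho+\sum_{e\in J}D(R_e)+\frac1\rho\sum_{f\sim h}z_fz_h\,\kappa_\rho(f,h). \tag{4}$$
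We will average (4) over values of $\rho$ that form a geometric progression of ratio 2. For any such progression and any $u,u'\ge0$, summing two geometric series gives
$$\sum_\rho\frac{\min\{1,\rho^2uu'\}}\rho\le4\sqrt{uu'}\le2(u+u'). \tag{5}$$

*Step 2: Edges that are mostly covered by two neighborhoods.* Let $q_e=\sum_{f\in N(e)}z_f(1-d_f)$, and call $e$ *clean* if $q_e\le\eta/4$. For edges $g,g'$ define
$$T(g,g')=\big\{e\text{ clean}:\ z\big(N(e)\setminus(N(g)\cup N(g'))\big)\le\tfrac12-\eta\big\}.$$
We claim that
$$T(g,g')\text{ contains no matching of size }b,\quad\text{and so}\quad z\big(T(g,g')\cap N(g)\big)\le t^{-2}. \tag{6}$$
The second statement follows from the first by (ii).

Suppose $J$ is such a matching, and take $X=N(g)\cup N(g')$, so that $z(X)\le2$. Every $e\in J$ has
$$D(R_e)\le(\tfrac12-\eta)^2+2q_e\le\tfrac14-\tfrac\eta4.$$
Let $n_f$ count the $e\in J$ with $f\in R_e$. Then $\sum_fz_fn_f\le b/2$ and $\kappa_\rho(f,h)\le\min\{1,\rho^2n_fn_h\}$. Average (4) over $\rho=2^{-i}$ for $0\le i<256$. By (5) and $d_f\le1$, the last term contributes at most $\frac4{256}\sum_fz_fn_f\le\eta b/8$. Therefore
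$$\frac b4\le2^{258}+\Big(\frac14-\frac\eta4\Big)b+\frac{\eta b}8 .$$
This gives $b\le2^{265}$, which is false. So (6) holds.

Let $c(e,f)=z(N(e)\cap N(f))$. Call a pair $e\sim f$ *strong* if both edges are clean and $c(e,f)\ge\frac12-\eta$, and *weak* otherwise. Since $d_e\le1$, the definitions give the following implication:
$$(g,e)\text{ strong and }\ z\big((N(e)\cap N(g'))\setminus N(g)\big)\ge2\eta\quad\Longrightarrow\quad e\in T(g,g'). \tag{7}$$

Let $w_f$ be the $z$-mass of the edges $h\sim f$ with $(f,h)$ weak, and let $W=\sum_fz_fw_f$. Let $W_0$ be the sum of $z_ez_f$ over pairs $e\sim f$ with $c(e,f)<\frac12-\eta$. Since $\sum_ez_eq_e\le\pi Q$, the edges that are not clean have mass at most $4\pi Q/\eta$. Hence
$$W\le W_0+8\pi Q/\eta. \tag{8}$$

*Step 3: Choosing batches.* Fix $o\in S$. By (i), $t\,z|_{N(o)}$ is a convex combination of matchings, whose mean size is at most $t$. Within each of these matchings, draw an arc from $e$ to $e'\ne e$ when $e'\in T(o,e)$. By (6), all out-degrees are below $b$, so the underlying graph has a proper coloring with $2b$ colors.

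Split each color class into as few pieces of size at most $t$ as possible. Call the pieces *batches*, and give each the weight of the matching it came from. We obtain batches $J\subseteq N(o)$ with weights $\mu_o(J)$ such that:

- the total weight is at most $2b+1\le3b$;
- $\sum_{J\ni e}\mu_o(J)=tz_e$ for each $e\in N(o)$;
- $|J|\le t$, and $e'\notin T(o,e)$ for distinct $e,e'\in J$.

*Step 4: The cost of one batch.* Fix $o$ and one of its batches $J$. Take
$$X=N(o)\cup\{f:c(o,f)\ge\eta\}.$$
Since $\sum_fz_fc(o,f)=\sum_{g\in N(o)}z_gd_g\le1$, we have $z(X)\le17$.

For $f\notin X$, let $A_f$ be the set of $e\in J\cap N(f)$ for which both $(o,e)$ and $(e,f)$ are strong. Let $B_f=(J\cap N(f))\setminus A_f$. For $f\in X$, let both sets be empty. If $e\in A_f$, then $c(e,f)-c(o,f)\ge2\eta$, so $e\in T(o,f)$ by (7). Thus $|A_f|<b$ by (6).

Let $n_{fh}$ count the pairs $(e,e')\in A_f\times A_h$ with $e\ne e'$. A union bound gives
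$$\kappa_\rho(f,h)\le\rho^2n_{fh}+\rho^2b\,(|B_f|+|B_h|)+\min\{1,\rho^2|B_f||B_h|\}. \tag{9}$$
For weak pairs $(f,h)$ we use $n_{fh}\le b|A_f|$. For strong pairs we claim that
$$\sum_{(f,h)\text{ strong}}z_fz_h\,n_{fh}\le\frac{2|J|}t. \tag{10}$$

To see this, fix distinct $e,e'\in J$, and let $(f,h)$ be a strong pair with $e\in A_f$ and $e'\in A_h$. We show that $h\in T(f,e')$ or $f\in T(e,e')$. Suppose neither holds.

1. Since $(f,h)$ is strong, (7) shows that $N(h)\cap N(e')$ has mass less than $2\eta$ outside $N(f)$. As $c(h,e')\ge\frac12-\eta$, we get $c(f,e')>\frac12-3\eta$.
2. Since $(e,f)$ is strong, (7) shows that $N(f)\cap N(e')$ has mass less than $2\eta$ outside $N(e)$. So $z(N(f)\cap N(e')\cap N(e))>\frac12-5\eta$.
3. Since $c(o,f)<\eta$, the set $N(e')\cap N(e)$ has mass more than $\frac12-6\eta=2\eta$ outside $N(o)$. As $(o,e')$ is strong, (7) gives $e'\in T(o,e)$.

The last conclusion contradicts Step 3. Now $f\in N(e)$ and $h\in N(f)$, so by (6) the pairs $(f,h)$ of each of the two kinds have total weight at most $t^{-2}$. Summing over the at most $t|J|$ choices of $(e,e')$ proves (10).

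Average (4) over $\rho=2^{-i}/b$ for $0\le i<L$. These values sum to at most $2/b$. Using (5), (9) and (10), we get
$$\theta|J|\le34\,b\,2^L+\sum_{e\in J}D(R_e)+\frac{2|J|}t+\frac1L\sum_fz_f\big(2w_f|A_f|+8|B_f|\big). \tag{11}$$

*Step 5: Averaging over centers.* Multiply (11) by $z_o\mu_o(J)/t$, and sum over all $o$ and $J$. Each pair $o\sim e$ receives total weight $z_oz_e$. So the left side becomes $\theta Q$, and the third term on the right becomes $2Q/t$. The first term becomes at most $102\,b^22^LZ/t\le204\,b^22^LQ/t$.

For the second term, note that
$$D(R_e)\le\sum_{f\in N(e)\setminus N(o)}z_f\,c(e,f)+2q_e.$$
For fixed $e\sim f$, the centers $o\in N(e)\setminus N(f)$ have mass $d_e-c(e,f)\le1-c(e,f)$. So this term becomes at most
$$\sum_{e\sim f}z_ez_f\,c(e,f)\big(1-c(e,f)\big)+2\pi Q\ \le\ \frac Q4-\eta^2W_0+2\pi Q .$$

In the last term, $\sum_fz_fw_f|A_f|$ becomes at most $\sum_{o\sim e\sim f}z_oz_ez_fw_f\le W$. The sum $\sum_fz_f|B_f|$ becomes at most $2W$, because $e\in B_f$ requires $(o,e)$ or $(e,f)$ to be weak. By (8), the last term therefore becomes at most
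$$18W/L=\eta^2W\le\eta^2W_0+\pi Q/2 .$$

The terms in $W_0$ cancel. Dividing by $Q$ gives $\theta\le\frac14+\frac52\pi+\frac{K-1}t<\theta$, a contradiction. □

## 4 Integrality Gaps for Hypergraph Matching

We now prove Theorem 1.2. In our instance, each hyperedge sits on an edge of a base graph with $n$ vertices, and the fractional value is about $nk/4$. A matching projects to a forest whose trees have at most $2r+5$ edges. The restriction on the size of the trees is enforced by a random graph, and we show that $r$ rounds of CG cannot exploit it.

We need two lemmas. The first reduces membership in $P^{(r)}$ to a local condition. For $U\subseteq V$, let $x^U$ be the restriction of $x$ to the edges that meet $U$.

**Lemma 4.1** *For every $r\ge1$ and $\delta\in(0,1)$ there is an integer $m$ such that the following holds in every hypergraph. If $x\in P$, and $x^U\in P^{(r)}$ for all $U$ with $|U|\le m$, then $(1-\delta)^2x\in P^{(r)}$.*

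The second lemma supplies the local solutions. Let $H$ be a graph on $[N]$, whose vertices we call *types*. A *clash* is a set consisting of one type or of two nonadjacent types. Figure 2 defines a polytope $R\subseteq\mathbb R^{[m]\times[N]}$, which is itself the fractional matching polytope of a hypergraph.

$$\sum_{\tau}y_{i\tau}\le1\quad\forall i\in[m],\qquad\quad\sum_i\sum_{\tau\in\kappa}y_{i\tau}\le1\quad\forall\text{ clashes }\kappa,\qquad\quad y\ge0$$

*Figure 2: A relaxation of choosing pairwise adjacent types*

**Lemma 4.2** *Fix $r,m\ge1$ and $\delta>0$. For all sufficiently large $N$ there is a graph $H$ on $[N]$, with no clique of more than $2r+5$ vertices, such that the vector with all coordinates equal to $1/N$ lies in $(1+\delta)R^{(r)}$.*

We prove the theorem first and the two lemmas afterwards.

**Proof of Theorem 1.2:** Let $t=2r+5$ and fix $\delta\in(0,1)$. Choose the following in order.

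- Take $m$ from Lemma 4.1, and an integer $\Delta\ge2m^3/\delta$.
- Take a $\Delta$-regular bipartite graph $G$ of girth greater than $t$ (use [7] and a bipartite double cover). Let $n$ be its number of vertices, and fix a proper edge coloring with $\Delta$ colors.
- Take $N\ge n\Delta$ and $H$ from Lemma 4.2.

None of these depends on $k$. For large $k$, let $d$ be the largest prime with $2d+N+1\le k$. By the prime number theorem, $d/k\to\frac12$.

There is one hyperedge $(g,\tau,\ell,c)$ for each edge $g$ of $G$, type $\tau$, slope $\ell\in\mathbb F_d$ and intercept $c\in\mathbb F_d$. It consists of:

- the $2d$ *grid vertices* $(u,\xi,\ell\xi+c)$, where $u$ is an endpoint of $g$ and $\xi\in\mathbb F_d$;
- the vertex $(g,\ell)$;
- the vertex $(\ell,\kappa)$ for each of the at most $N$ clashes $\kappa$ containing $\tau$;
- enough private vertices to bring its size to $k$.

*The integral optimum.* Consider two disjoint hyperedges. If their base edges share an endpoint, then their slopes are equal, because lines of different slopes meet. If their slopes are equal, then their base edges are distinct and their types are adjacent in $H$.

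So a matching projects injectively to a subgraph of $G$, and each component of this subgraph uses a single slope. The types in a component form a clique, so the component has at most $t$ edges. By the girth condition it is a tree. The matching therefore has at most $nt/(t+1)$ hyperedges.

*The fractional solution.* Let $x$ give every hyperedge the value $1/(\Delta Nd)$. Each grid vertex has load 1, and every other vertex has load at most $\max\{1/\Delta,n/N\}=1/\Delta$. Thus $x\in P$, and $x(E)=nd/2$.

We claim that $x^U\in(1+2\delta)P^{(r)}$ whenever $|U|\le m$. Let $U_0$ be the set of grid vertices in $U$. The hyperedges meeting $U\setminus U_0$ have total value at most $m/\Delta\le\delta/2$.

To handle $U_0$, choose a uniformly random slope $\ell$ and a uniformly random map $\varphi$ from intercepts to colors. Let $y$ give the value $1/N$ to each hyperedge $(g,\tau,\ell,c)$ in which $g$ has color $\varphi(c)$, and zero to all other hyperedges. Then $\mathbb E[y]=x$.

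A grid vertex $(u,\xi,\zeta)\in U_0$ determines the intercept $c=\zeta-\ell\xi$, and then the edge $g$ at $u$ of color $\varphi(c)$. So $y^{U_0}$ is supported on the hyperedges $(g_i,\tau,\ell,c_i)$ for at most $m$ distinct pairs $(g_i,c_i)$, and its total value is at most $m$. Call the outcome *good* if $\varphi$ is injective on these intercepts. An outcome is bad with probability at most $m^2/\Delta$. So the bad outcomes contribute total value at most $m^3/\Delta\le\delta/2$ to $x^{U_0}$.

Consider a good outcome and two different pairs $(g_i,c_i)$ and $(g_j,c_j)$. If $c_i=c_j$, then $g_i$ and $g_j$ are distinct edges of the same color, so they share no endpoint. If $c_i\ne c_j$, then $g_i\ne g_j$, and the two lines are disjoint. In either case, their hyperedges can share only vertices of the form $(\ell,\kappa)$.

The face of $P$ on which all other hyperedges vanish is therefore a copy of the face of $R$ on which the unused rows vanish. By Lemma 4.2, down-closedness and the face property, $y^{U_0}\in(1+\delta)P^{(r)}$. A nonnegative vector of total value at most $\delta$ lies in $\delta P_I$. The claim now follows from convexity and down-closedness.

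By Lemma 4.1, $\frac{(1-\delta)^2}{1+2\delta}\,x\in P^{(r)}$. Hence
$$\mathrm{gap}_r(k)\ge\frac{(1-\delta)^2}{1+2\delta}\Big(1+\frac1t\Big)\frac d2 .$$
Letting $k\to\infty$ and then $\delta\to0$ proves the theorem. □

**Proof of Lemma 4.1:** Let $B=\lceil r/\delta\rceil$ and $m=\lceil2^rB\ln(1/\delta)\rceil$. We show by induction on $j\le r$ that
$$x^j=(1-\delta)(1-1/B)^j\,x\in P^{(j)}.$$
This suffices, since $(1-1/B)^r\ge1-\delta$. The case $j=0$ is clear.

Let $a\ge0$ be a nonzero integer vector, and let $\beta=\lfloor\max\{a^Ty:y\in P^{(j-1)}\}\rfloor$. We must show $a^Tx^j\le\beta$. If $\beta+1\ge B$, then by induction $a^Tx^j<(1-1/B)(\beta+1)\le\beta$.

Otherwise $\max_{y\in P}a^Ty\le2^rB$, because $P\subseteq2^{j-1}P^{(j-1)}$. By duality there are nonnegative vertex weights, of total at most $2^rB$, that put weight at least $a_e$ on each edge $e$. Form $U$ from $m$ independent samples drawn in proportion to these weights. Each edge in the support of $a$ meets $U$ with probability at least $1-\delta$. Since $x^U\in P^{(r)}\subseteq P^{(j)}$,
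$$a^Tx^j\le(1-\delta)\,a^Tx\le\mathbb E[a^Tx^U]\le\beta .$$
□

**Proof of Lemma 4.2:** Let $H$ be a random graph with edge probability $p=N^{-1/(r+2)}$, and let $n_*=\lceil100\ln N/p\rceil$. The expected number of cliques of size $s=2r+6$ is at most $N^sp^{s(s-1)/2}=o(1)$.

For sets $A,B$ of types, let $e(A,B)$ count the adjacent ordered pairs in $A\times B$. If $|A|=|B|=n_*$, then $e(A,B)/2$ is a sum of independent $[0,1]$ variables with mean at least $3pn_*^2/8$. By the Chernoff bound, $e(A,B)<pn_*^2/2$ has probability at most $\exp(-pn_*^2/48)$. Take a union bound over at most $N^{2n_*}$ pairs of sets, and average over subsets to pass to larger sets. We may then fix an $H$ that has the required clique bound and satisfies
$$e(A,B)\ge\tfrac p2|A||B|\qquad\text{whenever }|A|,|B|\ge n_*. \tag{12}$$

Consider a family $\mathcal U=(U_i)_{i\in I}$ of sets of types, indexed by some $I\subseteq[m]$. Let $R(\mathcal U)$ be the face of $R$ on which $\sum_\tau y_{i\tau}=1$ for all $i\in I$, and $y_{i\tau}=0$ unless $i\in I$ and $\tau\in U_i$. Put $n_j=2mn_*\lceil16m/p\rceil^j$. We prove by induction on $j$ that
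$$R(\mathcal U)^{(j)}\ne\emptyset\qquad\text{whenever }|U_i|\ge n_j\text{ for all }i\in I. \tag{13}$$
For $j=0$, make row $i$ uniform on $U_i$. Each clash then has load at most $2m/n_0\le1$. Now assume (13) for $j$, and let $|U_i|\ge n_{j+1}$ for all $i\in I$.

*Pruning.* Start with $V_i=U_i$. While some $\tau\in V_i$ has fewer than $p|U_{i'}|/4$ neighbors in some $V_{i'}$ with $i'\neq i$, delete $\tau$ from $V_i$ and charge the pair $(i,i')$.

No pair is charged $n_*$ times. Indeed, at the first moment this happened, every set would have lost at most $mn_*$ types, which is at most half its size. The $n_*$ deleted types and the current $V_{i'}$ would then violate (12). So the process ends with $|V_i|\ge|U_i|/2$, and every $\tau\in V_i$ has at least $p|U_{i'}|/4$ neighbors in each other $V_{i'}$.

*A surviving point.* Let $\mathcal V=(V_i)_{i\in I}$, and let $y$ be uniform on $V_i$ in each row $i\in I$ and zero in the other rows. We show that $y\in R(\mathcal V)^{(j+1)}$, which completes the induction. Fix an integer vector $a$, and let $M$ be its maximum over the nonempty polytope $R(\mathcal V)^{(j)}$. We need $a^Ty\le\lfloor M\rfloor$.

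Put $\theta=p/(8m)$, and let $q_i$ be the $\lceil\theta|V_i|\rceil$-th largest value of $a_{i\tau}$ over $\tau\in V_i$. At least $\theta|V_i|\ge n_j$ types of $V_i$ have $a_{i\tau}\ge q_i$. Applying (13) to these sets gives $M\ge\sum_iq_i$. We are done if $a^Ty\le\sum_iq_i$, so assume otherwise.

Let $h>0$ be the largest value of $a_{i\tau}-q_i$ over $i\in I$ and $\tau\in V_i$, attained at $(i_0,\tau_0)$. For $i\ne i_0$, let $q_i'$ be an integer median of $a_{i\tau}$ over the neighbors $\tau$ of $\tau_0$ in $V_i$. Put
$$g=\sum_{i\ne i_0}\max\{q_i-q_i',0\}.$$
Let $W_i$ be the set of these neighbors with $a_{i\tau}\ge q_i'$. Then $|W_i|\ge p|U_i|/8\ge n_j$. The translate of $R((W_i)_{i\ne i_0})$ by the unit vector at $(i_0,\tau_0)$ is contained in $R(\mathcal V)$. So (13) gives
$$M\ge q_{i_0}+h+\sum_{i\ne i_0}q_i'\ \ge\ \sum_iq_i+h-g. \tag{14}$$

On the other hand, in each row $i$, at most a $\theta$ fraction of $V_i$ has $a_{i\tau}>q_i$. For $i\neq i_0$, at least a $p/8$ fraction has $a_{i\tau}\le q_i'$. Hence
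$$0<a^Ty-\sum_iq_i\le m\theta h-\frac p8\,g=\frac p8(h-g).$$
So $h-g>0$, and $a^Ty\le\sum_iq_i+h-g$. The right side is an integer, and by (14) it is at most $M$. This proves (13).

*The uniform point.* We have $n_r=O(p^{-(r+1)}\ln N)=o(N)$, so $mn_r/N\le\delta$ for large $N$. Let $a\ge0$ be any vector, and let $M$ now be its maximum over $R^{(r)}$. For each $i\in[m]$, let $U_i$ consist of the $n_r$ types with the largest values $a_{i\tau}$, and let $q_i$ be the least of these values.

By (13), $\sum_iq_i\le M$. Also every $a_{i\tau}$ is at most $M$, since the unit vectors are integer points of $R$. Therefore
$$\frac1N\sum_{i,\tau}a_{i\tau}\le\sum_iq_i+\frac{mn_r}NM\le(1+\delta)M .$$
Since $R^{(r)}$ is down-closed, the lemma follows. □

## 5 Open Problems

We do not know the least $r_0$ for which Corollary 1.3 holds, and we expect it to be far smaller than our proof gives. Theorem 1.2 treats fixed $r$, and it would be interesting to know how quickly $r$ may grow with $k$ before the rate $1/r$ fails. Finally, Theorem 1.4 and Lemma 2.2 allow weights, but our rounding does not. It is natural to ask whether the same rate holds for weighted matching.
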